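# A SHARP DEGREE THRESHOLD FOR PENALTY ADMM WITH SATURATED QUANTIZERS OVER MULTI-AGENT SYSTEMS

Claude

*Autonomous unpublished manuscript*

We determine when the quantized penalty ADMM of Liu, Dou, Fan, and Cheng tolerates saturation of its quantizer. Let the local costs be convex with $M_i$-Lipschitz gradients, let the local constraint sets be closed and convex, and let the penalized problem have a nonempty bounded solution set. For step size $c$, penalty parameter $\epsilon$, and mixing weights $w_{ij}$, put $\kappa=c\max_i\big(M_i+(1-w_{ii})/\epsilon\big)$. If $\kappa<4$, the iterates approach this solution set from every starting point, provided that the quantization ranges tend to zero and are not summable. With harmonic ranges, one bit per coordinate gives a last-iterate error of $o(1/k)$ in the penalized objective. If $\kappa>4$, then on every connected network there are a strongly convex quadratic problem, with compact constraints and sufficiently many variables, and a starting point from which the iterates stay away from the solution. The threshold thus depends on the weighted degrees and not on the Laplacian spectrum. The case $\kappa=4$ is left open.

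*Keywords:* quantizer saturation, distributed optimization, penalty ADMM, nonidentical constraints

*Classification:* 90C25, 93D30

## 1. INTRODUCTION

Agents that communicate over digital links can send only finitely many bits at a time. A common remedy is to center a quantizer at the last transmitted value and shrink its range on a fixed schedule [14]. If the next value lies outside the range, the quantizer saturates, and its error is no longer controlled by the range.

Most analyses arrange that this never happens. In [12], linear convergence for strongly convex problems is obtained under a condition that ties the initial range to the initial distance from the solution. The subgradient methods in [3, 16] also rely on a priori bounds to exclude saturation. In [10] the number of bits may vary, and in [13] the agents zoom out when necessary, for unconstrained strongly convex problems. Sign methods can be viewed as permanently saturated schemes [4, 9, 15]. However, [4] replaces box constraints by penalties, [9] does not treat general convex sets, and the analysis in [15] requires a smooth regularizer.

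In [8], Liu, Dou, Fan, and Cheng equipped the penalty ADMM of [18] with such a quantizer and with nonidentical local constraints. In their algorithm, QP-ADMM, the quantized value overwrites the state. Saturation therefore limits the speed of each coordinate separately, after the projection has been taken. The analysis in [8] uses the in-range error bound at every step. This leads to a question: *for which networks and parameters does QP-ADMM recover from saturation?* The contributions of this paper are as follows.

1) For $\kappa<4$ and smooth convex problems with bounded solution sets, we prove global convergence to the solutions of the penalized problem. The ranges need only vanish and have a divergent sum. Unlike [3, 12, 16], no bound on the initial error or on the gradients is needed.

2) Under the same condition, one bit per coordinate gives the last-iterate rate $o(1/k)$, which improves the ergodic $O(1/k)$ rate in [8]. For strongly convex costs we obtain $O(1/k^2)$, and an R-linear rate when the ranges decay geometrically and slowly enough.

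3) For $\kappa>4$ we construct, on every connected network, a high-dimensional instance on which the algorithm fails for any number of bits. This can happen under the step-size rule of [8].

The constant 4 is familiar from [19], where the projected gradient residual is shown to be monotone for steps up to four times the cocoercivity modulus. Here that criterion involves the largest Laplacian eigenvalue, which can be twice the largest weighted degree. We go beyond it with a nonconvex, piecewise linear Lyapunov term that charges sign disagreements across edges.

We also use several known ideas: the forward-backward envelope [11], Lyapunov functions of the residual [2, 7], and interpolation of iterates by a differential inclusion [1]. The counterexample realizes a cycle through a convex hull, as in [5], and its correlation inequalities are of the type used in [6, 17].

Section 2 fixes the setting, and Section 3 states the results. Section 4 evaluates them on a ring, and Section 5 concludes. The proofs are in Section 6.

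## 2. PRELIMINARIES

### 2.1. Graph theory

There are $n\ge2$ agents.

**Assumption 1.** The mixing matrix $W=[w_{ij}]$ is symmetric, nonnegative, and stochastic, and its graph is connected.

We write $L=I-W$, and $\mu_{\max}(L)$ for its largest eigenvalue. The weighted degree of agent $i$ is $d_i=1-w_{ii}$, and $d_{\max}=\max_i d_i$. Then $d_{\max}\le\mu_{\max}(L)\le2d_{\max}\le2$.

### 2.2. Notation

The local variables $x_i\in\mathbb R^m$ are the rows of $x\in\mathbb R^{n\times m}$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ are entrywise norms. The set $\operatorname{Sign}t$ equals $\{\operatorname{sgn}t\}$ for $t\neq0$ and $[-1,1]$ for $t=0$. It is applied to arrays entrywise.

### 2.3. Problem formulation

Let $f(x)=\sum_if_i(x_i)$ and $\mathbb K=\prod_i\mathbb K_i$. As in [8], the problem of minimizing $f$ over $\mathbb K$ subject to $x_1=\dots=x_n$ is replaced by

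$$\min_{x\in\mathbb K}\ F(x)=f(x)+\frac1{2\epsilon}\langle x,Lx\rangle,\qquad \epsilon>0.\tag{1}$$

**Assumption 2.** Each $f_i$ is convex and has an $M_i$-Lipschitz gradient, with $M_i>0$. Each $\mathbb K_i$ is closed and convex. The solution set $\mathcal X^*$ of (1) is nonempty and bounded.

The last condition holds if the $\mathbb K_i$ are nonempty and compact. We write $F^*$ for the optimal value and $\operatorname{dist}(x)$ for the distance from $x$ to $\mathcal X^*$.

### 2.4. Quantizer design

A *quantizer* is any function

$$q:\mathbb R\to[-1,1]\quad\text{with}\quad q(t)=\operatorname{sgn}t\ \text{ for }|t|>1 .\tag{2}$$

Nothing is assumed about its accuracy inside the range. After normalization, (2) covers the quantizer of [8] with any number of bits, if the right endpoint of its interval is counted as saturated. It also covers the one-bit quantizer with values $\pm1$. At step $k$ the quantization interval has half-length $\ell_k>0$.

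## 3. ALGORITHM AND CONVERGENCE ANALYSIS

### 3.1. The algorithm

Let $\alpha,c>0$. We denote the quantized state by $x^k$ and the feasible point computed before quantization by $p^k$. Starting from any $x^0,\lambda^0$ and $z^0=\epsilon\lambda^0$, QP-ADMM reads

$$
\begin{aligned}
p^k&=\operatorname{Proj}_{\mathbb K}\big(x^k-c[\nabla f(x^k)+\alpha Lx^k-\alpha z^k+\lambda^k]\big),\\
x^{k+1}&=x^k+\ell_k\,q\big((p^k-x^k)/\ell_k\big),\\
z^{k+1}&=(\alpha+1/\epsilon)^{-1}(\lambda^k+\alpha Lx^{k+1}),\\
\lambda^{k+1}&=\lambda^k+\alpha(Lx^{k+1}-z^{k+1}),
\end{aligned}\tag{3}
$$

where $q$ acts entrywise. Once neighbors know each other's initial states, only the values of $q$ are transmitted. Define

$$\kappa=c\max_i\Big(M_i+\frac{d_i}{\epsilon}\Big).$$

### 3.2. Convergence analysis

#### 3.2.1. General convex objective functions

**Theorem 3.1.** Let Assumptions 1 and 2 hold and let $\kappa<4$. For every $\alpha>0$, every quantizer, and every starting point, the following hold.

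(a) If $\ell_k\to0$ and $\sum_k\ell_k=\infty$, then $\operatorname{dist}(x^k)\to0$ and $\operatorname{dist}(p^k)\to0$.

(b) If $\ell_k=1/(k+1)$, then $F(p^k)-F^*=o(1/k)$.

*Proof.* See Appendix 6.3. □

**Remark 1.** Each entry of the state travels at most $\sum_k\ell_k$ in total. Hence the divergence of this sum is necessary for convergence from every starting point. In particular, for a fixed geometric schedule, Theorem 3.2 of [8] needs a restriction on the starting point.

#### 3.2.2. Strongly convex objective functions

**Theorem 3.2.** In the setting of Theorem 3.1, let $f$ be strongly convex and let $x^*$ solve (1).

(a) If $\ell_k=1/(k+1)$, then $\|x^k-x^*\|=O(1/k)$ and $F(p^k)-F^*=O(1/k^2)$.

(b) There is $\theta_0<1$, depending on the problem, the parameters, and the starting point, such that $\ell_k=\theta^k$ with $\theta_0\le\theta<1$ gives $\|x^k-x^*\|=O(\theta^k)$.

*Proof.* See Appendix 6.4. □

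The rates in both theorems are asymptotic. Their constants depend on the dimension and are not explicit.

### 3.3. Sharpness of the threshold

**Theorem 3.3.** Let $W$ satisfy Assumption 1, and let $M_i,\alpha,\epsilon,c>0$ be such that $\kappa>4$. For every $\bar\ell>0$ there are a dimension $m$, strongly convex quadratic functions $f_i$ with $M_i$-Lipschitz gradients, compact convex sets $\mathbb K_i$, and a starting point with the following properties. The origin is the unique solution of (1) and of the consensus problem, but

$$\inf_k\|x^k\|>0$$

for every quantizer and every schedule with $\ell_k\le\bar\ell$.

*Proof.* See Appendices 6.5–6.7. □

The step-size rule in [8] is

$$c\,\big(L_f+\alpha\mu_{\max}(L)\big)<1,\qquad L_f=\max_iM_i.\tag{4}$$

**Corollary 3.4.** If $\alpha\epsilon\ge d_{\max}/(4\mu_{\max}(L))$, then (4) implies $\kappa<4$. In particular, $\alpha\epsilon\ge1/4$ suffices on every network. If $\alpha\epsilon<d_{\max}/(4\mu_{\max}(L))$, there are $M_i$ and $c$ that satisfy (4) and to which Theorem 3.3 applies.

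*Proof.* In the first case $\kappa\le c(L_f+4\alpha\mu_{\max}(L))<4$. In the second, take the $M_i$ small and $c$ close to its bound in (4). □

## 4. NUMERICAL EXAMPLE

Consider a ring with an even number $n\ge4$ of agents and Metropolis weights $1/3$. Then $d_i=2/3$ and $\mu_{\max}(L)=4/3$. For $M_i=1$ and $\epsilon=10^{-2}$, direct calculation gives the following bounds.

| Condition | Upper bound on $c$ |
|---|---|
| Rule (4) with $\alpha=40$ | 0.0184 |
| Monotonicity criterion of [19] | 0.0298 |
| Sharp threshold $\kappa=4$ | 0.0591 |
| Rule (4) with $\alpha=5$ | 0.1304 |

The values $\alpha=40$ and $\epsilon=10^{-2}$ used in [8] are thus on the safe side. The choice $\alpha=5$, $c=0.1$ also obeys (4), but some problems on this ring defeat it.

## 5. CONCLUSION

On every connected network, the threshold for QP-ADMM to recover from saturation on all smooth convex problems with bounded solution sets is $c\max_i(M_i+d_i/\epsilon)=4$. Each agent can check its part of this condition locally. The results concern the penalized problem (1). We have not decided the boundary case, and we do not know the threshold in a fixed dimension $m$.

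## 6. APPENDIX

Put $\gamma=c/\epsilon$, $\rho=1/(1+\alpha\epsilon)$, $\Lambda=c\max_iM_i+2\gamma$, and

$$G(x)=c\nabla F(x),\qquad T(x)=\operatorname{Proj}_{\mathbb K}(x-G(x)),\qquad R(x)=x-T(x).$$

Then $G$ is $\Lambda$-Lipschitz, $R$ is $(2+\Lambda)$-Lipschitz, and $R$ vanishes exactly on $\mathcal X^*$. The letters $B$ and $C$ denote constants that may change between occurrences. Relations involving derivatives hold almost everywhere.

### 6.1. Interpolation of the iterates

A Lipschitz function $\chi$ *follows* a continuous function $\pi$ *with tolerance* $\delta$ if $|\dot\chi|\le1$, and $\dot\chi=\operatorname{sgn}(\pi-\chi)$ wherever $|\pi-\chi|>\delta$. For arrays this is meant entrywise. A *$\delta$-path* is a curve $x(t)$ that follows $T(x(t))$ with tolerance $\delta$.

Let $t_k=\sum_{j<k}\ell_j$, and let $x(t)$ be the piecewise linear curve with $x(t_k)=x^k$. Put $e^k=\lambda^k-Lx^k/\epsilon$.

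**Lemma 6.1.** There is a constant $B$, independent of the quantizer and the schedule, such that with

$$\delta_k=B\Big(\rho^k\|e^0\|+\sum_{j\le k}\rho^{k-j}\ell_j\Big)$$

the curve $x(t)$ is a $\delta_k$-path on $[t_k,t_{k+1}]$. Moreover,

$$p^k=\operatorname{Proj}_{\mathbb K}(x^k-G(x^k)-\varepsilon^k),\qquad\|\varepsilon^k\|\le\delta_k.\tag{5}$$

*Proof.* The last two updates in (3) give $z^k=\epsilon\lambda^k$ and $e^{k+1}=\rho\big(e^k-L(x^{k+1}-x^k)/\epsilon\big)$. Since $\|x^{k+1}-x^k\|\le\sqrt{nm}\,\ell_k$, we obtain (5) with $\varepsilon^k=c(1-\alpha\epsilon)e^k$. On $[t_k,t_{k+1}]$,

$$\|R(x(t))-(x^k-p^k)\|\le(2+\Lambda)\sqrt{nm}\,\ell_k+\|\varepsilon^k\|\le\delta_k-\ell_k$$

if $B$ is large. So an entry of $R(x(t))$ of modulus above $\delta_k$ forces the corresponding quantizer to saturate, with the required sign. □

### 6.2. A Lyapunov function

Assume $\kappa<4$ in Appendices 6.2–6.4. Define

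$$\Phi(Y)=\|Y\|_1+\gamma\sum_{i<j}w_{ij}\big(\|Y_i\|_1+\|Y_j\|_1-\|Y_i+Y_j\|_1\big).$$

This function is Lipschitz and positively homogeneous, and $\Phi(Y)\ge\|Y\|$. In the next lemma, $X$, $Y$, $Z$ stand for $x$, $R(x)$, $c\nabla f(x)$.

**Lemma 6.2.** Let $X,Y,Z$ be Lipschitz curves and $H=Z+\gamma LX$. Suppose that

$$-\dot X\in\operatorname{Sign}Y,\qquad\langle\dot X-\dot Y,\dot Y-\dot H\rangle\ge0,\qquad\|\dot Z_i\|^2\le cM_i\langle\dot Z_i,\dot X_i\rangle .\tag{6}$$

Then $\frac d{dt}\Phi(Y)\le-(1-\kappa/4)\langle\dot X,\dot H\rangle$.

*Proof.* For a Lipschitz function $\chi$, at almost every time, $\frac d{dt}|\chi|=s\dot\chi$ for all $s\in\operatorname{Sign}\chi$. Hence

$$\frac d{dt}\|Y\|_1=-\langle\dot X,\dot Y\rangle\le-\|\dot Y\|^2-\langle\dot X,\dot H\rangle+\langle\dot Y,\dot Z\rangle+\gamma\langle\dot Y,L\dot X\rangle .\tag{7}$$

Fix one coordinate and one edge $\{i,j\}$, and omit the coordinate index. At a given time, label the endpoints so that $|Y_i|\ge|Y_j|$. Then $-\dot X_i\in\operatorname{Sign}(Y_i+Y_j)$, and therefore

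$$\frac d{dt}\big(|Y_i|+|Y_j|-|Y_i+Y_j|\big)=(\dot X_i-\dot X_j)\dot Y_j .$$

Adding the corresponding term $(\dot X_i-\dot X_j)(\dot Y_i-\dot Y_j)$ of $\langle\dot Y,L\dot X\rangle$ leaves

$$(\dot X_i-\dot X_j)\dot Y_i\le\frac\kappa4(\dot X_i-\dot X_j)^2+\frac1\kappa(\dot Y_i^2+\dot Y_j^2).$$

Also, by (6),

$$\langle\dot Y_i,\dot Z_i\rangle\le\frac\kappa4\langle\dot Z_i,\dot X_i\rangle+\frac{cM_i}\kappa\|\dot Y_i\|^2.$$

Summing these inequalities with (7) gives

$$\frac d{dt}\Phi(Y)\le-\Big(1-\frac\kappa4\Big)\langle\dot X,\dot H\rangle+\sum_i\Big(\frac{cM_i+\gamma d_i}{\kappa}-1\Big)\|\dot Y_i\|^2 .$$

The last sum is nonpositive. □

Let $B_0=1+\Lambda/(1-\kappa/4)$ and

$$\phi=c(F-F^*)-\langle G,R\rangle+\tfrac12\|R\|^2,\qquad V=\phi+B_0\Phi(R)^2 .$$

**Lemma 6.3.** There are constants $B_1,B_2$ with the following properties.

(a) $c\big(F(T(x))-F^*\big)+\|R(x)\|^2\le V(x)\le B_1\|R(x)\|\operatorname{dist}(x)$.

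(b) For each $\varepsilon>0$ there is $a_\varepsilon>0$ such that $V(x)\ge a_\varepsilon\operatorname{dist}(x)$ whenever $\operatorname{dist}(x)\ge\varepsilon$. If $f$ is strongly convex, then $\operatorname{dist}(x)^2\le B_2V(x)$ and $V(x)\le B_2\|R(x)\|^2$.

(c) Along every $\delta$-path, $\dot\phi=\langle R,\dot x-\dot G\rangle$ and $|\dot V|\le B_1\|R\|$.

*Proof.* (a) The descent lemma gives $\phi\ge c(F(T)-F^*)+\frac{1-\Lambda}2\|R\|^2$, which proves the lower bound. For $x^*\in\mathcal X^*$, convexity and the projection inequality give

$$\phi\le\langle G,T-x^*\rangle+\tfrac12\|R\|^2\le\langle R,T-x^*\rangle+\tfrac12\|R\|^2\le\langle R,x-x^*\rangle .$$

The upper bound follows because $\|R(x)\|\le(2+\Lambda)\operatorname{dist}(x)$.

(b) Either $\|R(x)\|$ or $\operatorname{dist}(T(x))$ is at least $\operatorname{dist}(x)/2$. Since $\mathcal X^*$ is compact and $F$ is convex, $F-F^*$ is bounded below by a positive multiple of $\operatorname{dist}$ on $\{y\in\mathbb K:\operatorname{dist}(y)\ge\varepsilon/2\}$. Now use (a). Under strong convexity the growth is quadratic, which gives $\operatorname{dist}^2\le BV$. Inserting this in the upper bound of (a) gives $V\le B\|R\|^2$.

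(c) We have $\phi=c(F-F^*)-\frac12\|G\|^2+\frac12\|R-G\|^2$. The last term is half the squared distance from $x-G$ to $\mathbb K$, so its derivative is $\langle R-G,\dot x-\dot G\rangle$. This gives the formula. The bound follows since $x$, $G$, and $\Phi(R)$ have bounded speed and $\Phi(R)\le B\|R\|$. □

Put $\tau=1/\big(2(2+\Lambda)\sqrt{nm}\big)$. A *window* of a path is an interval $[s,s+\tau r]$ with $r=\|R(x(s))\|>0$. On a window, $r/2\le\|R\|\le3r/2$.

**Lemma 6.4.** There is $A>0$ such that, on every window of a $\delta$-path with $r\ge A\delta$,

$$V(x(s+\tau r))\le V(x(s))-\tau r^2/8 .$$

*Proof.* Otherwise there is a sequence of violating windows with $\delta/r\to0$. For $0\le t\le\tau$, set

$$X(t)=\frac{x(s+rt)-x(s)}r,\qquad Y(t)=\frac{R(x(s+rt))}r,\qquad Z(t)=\frac{c\nabla f(x(s+rt))-c\nabla f(x(s))}r,$$

and $H=Z+\gamma LX$. These curves are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge uniformly, and their derivatives converge weak-$*$.

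The limit satisfies $-\dot X\in\operatorname{Sign}Y$. Indeed, near a time where an entry of $Y$ is nonzero, the approximating entries of $X$ are eventually affine with the right slope. The increments between any two times satisfy

$$\langle\Delta X-\Delta Y,\Delta Y-\Delta H\rangle\ge0,\qquad\|\Delta Z_i\|^2\le cM_i\langle\Delta Z_i,\Delta X_i\rangle,\qquad\|\Delta H\|^2\le\Lambda\langle\Delta H,\Delta X\rangle,$$

by monotonicity of the normal cone and cocoercivity of the gradients. These inequalities pass to the limit, and then to derivatives. So Lemma 6.2 applies to the limit and yields

$$B_0\frac d{dt}\Phi(Y)^2\le-2\|Y\|\,\|\dot H\|^2.$$

Furthermore,

$$\langle Y,\dot X-\dot H\rangle\le-\|Y\|+\|Y\|\,\|\dot H\|\le-\tfrac12\|Y\|+\tfrac12\|Y\|\,\|\dot H\|^2.$$

By Lemma 6.3(c), the increments of $V$ over the windows, divided by $r^2$, converge to

$$\int_0^\tau\Big(\langle Y,\dot X-\dot H\rangle+B_0\frac d{dt}\Phi(Y)^2\Big)dt\le-\frac12\int_0^\tau\|Y\|\,dt\le-\frac\tau4 .$$

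This is a contradiction. □

### 6.3. Proof of Theorem 3.1

Let $\delta(t)$ be continuous, positive, and nonincreasing, with $\delta(t)\ge\delta_k$ on $[t_k,t_{k+1}]$. Given $t_*\le t$, let $s$ be the last time in $[t_*,t]$ at which $\|R(x(s))\|\le A\delta(s)$. Put $s=t_*$ if there is no such time.

Starting at $s$, lay consecutive windows for as long as they fit in $[s,t]$. Lemma 6.4 applies to each of them, and each has length at least $\tau A\delta(t)$. They therefore end at a time $s'$ with $t-s'\le\tau\|R(x(s'))\|$. By Lemma 6.3(a) and (c),

$$V(x(t))\le B_3V(x(s'))\le B_3V(x(s)).\tag{8}$$

Suppose that $\operatorname{dist}(x(\cdot))\le D$ on $[s,t]$, and put $a=1/(8B_1)$. A window of length $h=\tau r$ lowers $V$ by at least $hr/8\ge ahV/D$. Moreover, $t-s'\le\tau(2+\Lambda)D$. Hence

$$V(x(t))\le B_4V(x(s))\,e^{-a(t-s)/D},\tag{9}$$

where $B_3$ and $B_4$ do not depend on $D$.

(a) We have $t_k\to\infty$ and $\delta_k\to0$, so we may choose $\delta(t)\to0$. By Lemma 6.3(a) and (b), $\operatorname{dist}(x)\ge1$ implies $\|R(x)\|\ge a_1/B_1$. Take $t_*$ with $A\delta(t_*)<a_1/B_1$. Then $V(x(s))\le\max\{V(x(t_*)),B_1A\delta(t_*)\}$. By (8), $V$ is bounded along the path, and hence so is $\operatorname{dist}$.

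For any $t_*$ and any bound $D$ for $\operatorname{dist}$ on $[t_*,\infty)$, inequality (9) gives

$$V(x(t))\le B_4\max\Big\{V(x(t_*))e^{-a(t-t_*)/D},\ B_1AD\sup_{t_*\le s\le t}\delta(s)e^{-a(t-s)/D}\Big\}.\tag{10}$$

The right side tends to zero. Thus $\operatorname{dist}(x^k)\to0$, and $\|p^k-x^k\|\le\|R(x^k)\|+\delta_k\to0$.

(b) Now $t_k=\log k+O(1)$ and $\delta_k=O(1/k)$, so we may take $\delta(t)=Be^{-t}$. By (a), $D$ can be made arbitrarily small by increasing $t_*$. For $D\le a/2$, inequality (10) gives $\limsup_t e^tV(x(t))\le CD$, with $C$ independent of $D$. Hence $V(x^k)=o(1/k)$.

Put $y=T(x^k)$. The projection inequality for (5) gives $\langle G(x^k),p^k-y\rangle\le\langle x^k-p^k-\varepsilon^k,p^k-y\rangle$. Therefore

$$c\big(F(p^k)-F(y)\big)\le\langle G(p^k),p^k-y\rangle\le\big((1+\Lambda)\|x^k-p^k\|+\delta_k\big)\delta_k .$$

Together with Lemma 6.3(a), this yields

$$c\big(F(p^k)-F^*\big)\le V(x^k)+B\delta_k\big(\sqrt{V(x^k)}+\delta_k\big),\tag{11}$$

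which is $o(1/k)$. □

### 6.4. Proof of Theorem 3.2

We keep the notation of Appendix 6.3. Now $\|R(x(s))\|\le A\delta(s)$ implies $V(x(s))\le B_2A^2\delta(s)^2$.

(a) Inequality (9), with $D\le a/2$ and $\delta(t)=Be^{-t}$, gives $V(x(t))=O(e^{-2t})$. Apply Lemma 6.3(b) and (11).

(b) Let $\theta\ge(1+\rho)/2$ and $\ell(t)=1-(1-\theta)t$, so that $\ell(t_k)=\theta^k$. By Lemma 6.1, we may take $\delta(t)=B\ell(t)$ on $[0,1/(1-\theta))$, with $B$ independent of $\theta$.

Take $t_*=0$. In both cases of the definition of $s$, we have $\sqrt{V(x(s))}\le A'\ell(s)$, with $A'$ independent of $\theta$. A window of length $h$ lowers $\sqrt V$ by at least $h/(16\sqrt{B_2})$. Choose $\theta_0\ge(1+\rho)/2$ so close to 1 that

$$A'(1-\theta_0)\le\min\Big\{\frac1{16\sqrt{B_2}},\frac1{2\tau}\Big\}.$$

Then $\sqrt{V(x(s'))}\le A'\ell(s')$. Consequently $t-s'\le\tau A'\ell(s')$ and $\ell(t)\ge\ell(s')/2$. By (8), $V(x(t))\le4B_3A'^2\ell(t)^2$, and Lemma 6.3(b) completes the proof. □

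### 6.5. Periodic signals

The proof of Theorem 3.3 has three stages. We first find periodic motions that satisfy a concavity inequality. We then realize them as a robust orbit for a single convex set. Finally, we place this orbit on the network.

Fix $g>4$. A triple $(x,y,r)$ of smooth $\Omega$-periodic real functions is *admissible* if

$$|\dot x|\le1,\qquad|\dot x+\dot y|\le1,\qquad\dot x=\operatorname{sgn}r\ \text{ wherever }r\ne0 .$$

Here $x$ is a position chasing the target $x+r$, and $x+y$ is a neighboring position. With $\Delta_sv(t)=v(t+s)-v(t)$, associate with the triple the function

$$D(s)=\int_0^\Omega\Big[r\,\Delta_sx-g\,r\,\Delta_{-s}y-\tfrac12(\Delta_sr)^2-\tfrac g2(\Delta_sy)^2\Big]dt .\tag{12}$$

**Lemma 6.5.** There are $\Omega,\sigma>0$ and finitely many admissible triples with positive weights such that the weighted sum $\bar D$ of their functions (12) satisfies $\bar D(s)\ge\sigma s^2$ for $|s|\le\Omega/2$. There is also an admissible triple of period $\Omega$ with $D'(0)<0$.

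*Proof.* For $s>0$, write $E[D](s)=D(s)/s-D'(0)$. We combine three kinds of triples. The period $\Omega$ is chosen after the parameters $N$ and $J$ below.

*Step 1: triples that make $D'(0)$ negative.* Take a compactly supported smooth $x$ on $\mathbb R$ with $|\dot x|\le1$. Let $y=-x$, and let $r\ge0$ be a nonzero bump supported where $\dot x=1$. The integral (12) over $\mathbb R$ is smooth and bounded, with slope $(1-g)\int r<0$ at zero. Weight it to obtain $D_0$ with $D_0'(0)=-1$.

Dilating time and amplitude by $2^j$, and multiplying the weight by $4^{-j}$, gives $2^jD_0(s/2^j)$. Let

$$D_1(s)=\sum_{j=0}^{J-1}2^jD_0(s/2^j),\qquad\text{so that } D_1'(0)=-J .$$

For large $\Omega$, periodizing these triples does not change their functions on $[-\Omega/2,\Omega/2]$. This already proves the last assertion of the lemma.

We have $E[D_0](v)\ge-Cv$ for all $v>0$, and $E[D_0](v)\ge1/2$ for $v\ge v_0$, with some $v_0\ge1$. Also, $D_0(-v)$ is bounded, and it is nonnegative for small $v>0$. Summing geometric series gives, for $s>0$,

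$$E[D_1](s)\ge\tfrac12n_J(s)-C_1\min\{s,1\},\qquad D_1(-s)\ge-C_1s .\tag{13}$$

Here $n_J(s)=\#\{0\le j<J:2^jv_0\le s\}$, and $C_1$ does not depend on $J$.

*Step 2: a triple that makes $D''(0)$ positive.* Let $N\ge1$ and $\Omega\ge20N$. The three functions of this triple change sign under a shift by $\Omega/2$, and we describe them on $[-\Omega/4,\Omega/4]$.

- The function $x$ has $|\dot x|\le1$, and $\dot x=1$ on $[-\Omega/5,\Omega/5]$.
- The function $y$ decreases from $1/2$ to $-1/2$ on $[0,1]$, with a fixed profile satisfying $\dot y\ge-2$. It is constant on either side.
- We put $r=\frac g2(h+y-\frac12)$, where $h$ increases from 0 to 1 on $[-N,0]$ with $\dot h\le2/N$, and is constant on either side.

Then $r\ge0$ is supported in $[-N,1]$, and the triple is admissible. Call its function $D_*$.

For $0\le s\le\Omega/8$, the term $\int r\Delta_sx$ is linear in $s$, and the two half-periods do not interact. Integrating over one half-period,

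$$
\begin{aligned}
\tfrac12D_*''(s)&=\int\big[g\,\dot r(t+s)\dot y(t)-\dot r(t+s)\dot r(t)-g\,\dot y(t+s)\dot y(t)\big]dt\\
&\ge\Big(\frac{g^2}4-g\Big)\int\dot y(t+s)\dot y(t)\,dt-\frac{g^2}4\int\dot h(t+s)\dot h(t)\,dt .
\end{aligned}
$$

The inequality uses $\dot h(t+s)\dot y(t)=0$ and $\dot y(t+s)\dot h(t)\le0$.

In the last line, the first integral is nonnegative, and it is positive at $s=0$. Its coefficient is positive because $g>4$. The second integral is at most $2/N$, and its integral over $s\ge0$ is $1/2$. Integrating twice gives

$$E[D_*](s)\ge\sigma_0\min\{s,1\}-C_2\min\{s/N,1\},\qquad0<s\le\Omega/8,\tag{14}$$

with $\sigma_0,C_2>0$ independent of $N$ and $\Omega$. In addition,

$$|D_*(s)|\le C_3|s|\quad\text{for all }s,\tag{15}$$

where $C_3$ depends on $N$ but not on $\Omega$. Indeed, $x$ and $y$ are 2-Lipschitz, and $\int|r|$, the suprema of $|r|$ and $|y|$, and their variations over a period are bounded independently of $\Omega$.

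*Step 3: choice of the parameters.* Put $w=(C_1+2)/\sigma_0$. Choose successively:

1. $U\ge1$ with $n_\infty(U)\ge2wC_2$;
2. $N\ge\max\{1,wC_2U\}$;
3. $J\ge2\max\{wC_2,\ C_1+2wC_3+1\}$;
4. $\Omega$ large enough for Steps 1 and 2, and such that $n_J(\Omega/8)=J$.

Let $D_2=D_1+wD_*$ and $S=-D_2'(0)$, so that $S\ge J-wC_3>0$.

Apply (13) and (14) separately on $(0,U]$ and on $[U,\Omega/8]$, and apply (13) and (15) on $[\Omega/8,\Omega/2]$. In all three ranges, $E[D_2](s)\ge\min\{s,1\}$. Also $D_2(-s)\ge-(C_1+wC_3)s\ge-(S-1)s$ for $s>0$. Thus

$$D_2(s)+Ss\ge s\min\{s,1\},\qquad D_2(-s)+Ss\ge s\qquad(0\le s\le\Omega/2).\tag{16}$$

The first inequality gives $D_2''(0)\ge2$. Hence $D_2(s)+Ss\ge s^2/2$ also on some interval $[-s_0,0]$.

*Step 4: cancellation of the slope.* Let $y=0$. Let $x$ be a mollification, with radius $\varsigma$, of the periodic extension of $|t|$ from $[-\Omega/2,\Omega/2]$. Let $r=\varepsilon\psi$, where $\psi\ge0$ is a smooth bump of integral one supported in $[\varsigma,2\varsigma]$. With weight $S/\varepsilon$, this triple contributes

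$$S\int\psi\,\Delta_sx\,dt-\frac{S\varepsilon}2\int(\Delta_s\psi)^2dt .$$

For small $\varsigma$, the first term equals $Ss$ on $[0,\Omega/4]$. It is at least $Ss$ for $s\le0$, and at least $S(|s|-6\varsigma)$ throughout $[-\Omega/2,\Omega/2]$. By (16) and the bound on $[-s_0,0]$, its sum with $D_2$ is at least $2\sigma s^2$ for some $\sigma>0$, once $\varsigma$ is small. The second term is at least $-\sigma s^2$ for small $\varepsilon$. □

### 6.6. A robust orbit

**Lemma 6.6.** Let $\kappa>4$. There exist a dimension $m$, a subspace $\mathcal S\subset\mathbb R^m$ defined by equalities between entries, a compact convex set $K$ with $0\in K\subset\mathcal S$, a point $x^\circ\in\mathcal S$, an orthogonal projection $\Pi$ with $\|\Pi v\|_\infty\le\|v\|_\infty$, and numbers $\delta_*,r_-,r_+>0$ with the following property. Every curve $x(t)$ in $\mathcal S$ that starts at $x^\circ$ and follows

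$$\operatorname{Proj}_K\big(x(t)-\kappa(I-\Pi)x(t)\big)$$

with tolerance $\delta_*$ satisfies $r_-\le\|x(t)\|\le r_+$ on its whole interval of definition.

*Proof.* *Step 1: a periodic curve.* Choose an integer $n_0$ with $g=\kappa n_0/(n_0+1)>4$, and apply Lemma 6.5. Adding constants to $x$ and $y$ does not change (12), so we may assume that $x+r$ and $x+y$ have mean zero.

Associate with a triple a block of $n_0+1$ coordinates:

$$X=(x,\,x+y,\dots,x+y),\qquad P=(x+r,\,x+y,\dots,x+y).$$

Let $\Pi$ replace each entry of a block by the block average. Put $\mathcal W=I-\kappa(I-\Pi)$ and $\nu=\mathcal WX-P$. Then $\dot X\in\operatorname{Sign}(P-X)$ and

$$\langle\nu(t),P(t')\rangle=(gy-r)(t)\,(x+r)(t')-g\,y(t)\,(x+y)(t').$$

It follows that $\int_0^\Omega\langle\nu(t),P(t+s)-P(t)\rangle\,dt=-D(s)$.

Let $u$ be an $\Omega$-periodic parametrization of a circle in $\mathbb R^2$, centered at the origin and traversed once, with $\|u'\|_\infty=1$. This determines the radius. The derivative $u'$ is Lipschitz, with a constant $\Gamma$ that depends only on $\Omega$.

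Add to the mixture of Lemma 6.5 a triple with $D'(0)<0$, with a small weight. Approximate all weights by rationals, and the integral over a period by a Riemann sum. This amounts to concatenating finitely many repeated and time-shifted blocks. The approximation holds in $C^2$ with respect to $s$, uniformly in $t$.

We obtain smooth periodic curves $X,P,\nu$, with $P$ of mean zero, and constants $\beta_-,\beta_+,\sigma>0$ such that, for all $t$ and $|s|\le\Omega/2$,

$$\beta_-\le\langle\nu(t),\dot P(t)\rangle\le\beta_+,\qquad\langle\nu(t),P(t+s)-P(t)-s\dot P(t)\rangle\le-\sigma s^2 .\tag{17}$$

The ratio $\beta_+/\sigma$ can be made arbitrarily small through the added weight. We arrange that $6\Gamma\beta_+\le\sigma$.

*Step 2: the convex set.* Append $1/\eta$ copies of $\mathbb R^2$, where $1/\eta$ is a large integer, and let $\Pi$ be the identity on them. These coordinates will keep time. Let $\mathcal S$ consist of the vectors $[a,b]=(a,b,\dots,b)$ with $b\in\mathbb R^2$, and set

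$$K=\operatorname{conv}\{[P(\vartheta),u(\vartheta)]:\vartheta\in\mathbb R\}.$$

Then $0\in K$, because the curve has mean zero. The target of $[a,b]$ is $\operatorname{Proj}_K[\mathcal Wa,b]$.

Call $[a,b]$ *good* if there is $\vartheta$ such that, with $\zeta=(u(\vartheta)-b)/\eta$,

$$\beta:=\langle\mathcal Wa-P(\vartheta),\dot P(\vartheta)\rangle=\langle\zeta,u'(\vartheta)\rangle,\qquad\|a-X(\vartheta)\|_\infty\le\varepsilon,\qquad\|\zeta\|\le6\beta_+ .\tag{18}$$

The equation in (18) says that the distance from $[\mathcal Wa,b]$ to the curve is stationary at $\vartheta$. Fix $\varepsilon>0$ small, independently of $\eta$. At a good point, (17) then gives $\beta_-/2\le\beta\le2\beta_+$. For $|s|\le\Omega/2$, it also gives

$$\langle\mathcal Wa-P(\vartheta),P(\vartheta+s)-P(\vartheta)\rangle-\langle\zeta,u(\vartheta+s)-u(\vartheta)\rangle\le(-\sigma+C\varepsilon+3\Gamma\beta_+)s^2\le0,$$

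since the linear terms cancel. This is the projection inequality. Hence the target of a good point is $[P(\vartheta),u(\vartheta)]$, and this is also the unique nearest point of the curve.

The good points form a closed set. If the inequalities in (18) are strict at a good point, then all nearby points are good. Indeed, by compactness their nearest points on the curve have parameters close to $\vartheta$, and those parameters satisfy the equation in (18).

Let $x^\circ=[X(0),u(0)-\eta\zeta_0]$, where $\zeta_0=\langle\nu(0),\dot P(0)\rangle u'(0)/\|u'(0)\|^2$. This point is good with $\vartheta=0$, and $\|\zeta_0\|\le\beta_+$. Put $\delta_*=\eta^2$. We show that, for small $\eta$, every curve $[a(t),b(t)]$ as in the lemma remains good. This gives $r_-$ and $r_+$, since $a$ is then bounded and $b$ stays near the circle.

*Step 3: the timekeeping coordinates.* While the curve is good, nonexpansiveness of the projection gives

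$$\Big\|\frac d{dt}u(\vartheta)\Big\|^2\le\|\dot b\|^2+\eta\|\mathcal W\dot a\|^2 .$$

So $\vartheta(t)$ can be chosen Lipschitz, with $|\dot\vartheta|\le2$ for small $\eta$. Since $b$ follows $u(\vartheta)$ with tolerance $\eta^2$, we have $\langle\zeta,\dot b\rangle\ge\|\zeta\|_1-4\eta$. Therefore

$$\frac\eta2\frac d{dt}\|\zeta\|^2=\langle\zeta,u'\dot\vartheta-\dot b\rangle\le\beta\dot\vartheta-\|\zeta\|_1+4\eta .\tag{19}$$

For $4\eta\le\beta_+$, this keeps $\|\zeta\|\le5\beta_+$. The curve can thus cease to be good only after $\|a-X(\vartheta)\|_\infty$ reaches $\varepsilon$.

*Step 4: the remaining coordinates.* Suppose that this happens, at first times $t_\eta$, along a sequence $\eta\to0$. Restrict the curves to $[\max\{0,t_\eta-\Omega\},t_\eta]$ and translate time. Pass to a subsequence along which the interval lengths converge, and $a$, $b$, $\beta$, and $\vartheta$ modulo $\Omega$ converge uniformly.

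In the limit $b=u(\vartheta)$, so $|\dot\vartheta|=\|\dot b\|_\infty\le1$. On the other hand, $\|\zeta\|_1\ge\langle\zeta,u'\rangle=\beta$. Integrating (19) and letting $\eta\to0$ gives $\int\beta(\dot\vartheta-1)\,dt\ge0$. Since $\beta>0$, the limit has $\dot\vartheta=1$.

The limit also satisfies $\dot a\in\operatorname{Sign}(P(\vartheta)-a)$, whereas $\dot X\in\operatorname{Sign}(P-X)$. By monotonicity of $\operatorname{Sign}$, each error $|a_j-X_j(\vartheta)|$ is nonincreasing. Near a maximum of $X_j$ we have $|\dot X_j|<1$, and hence $P_j=X_j$. There a nonzero error decreases strictly.

If the intervals start at time zero along a subsequence, the errors vanish initially and so vanish throughout. Otherwise the limit interval covers a full period, and every error ends strictly below $\varepsilon$. Both cases contradict the definition of $t_\eta$. □

### 6.7. Proof of Theorem 3.3

Number the agents so that $c(M_1+d_1/\epsilon)=\kappa$, and take the objects of Lemma 6.6. For $0<\mu<\min_iM_i$, define

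$$f_1(x_1)=\frac{M_1-\mu}2\|(I-\Pi)x_1\|^2+\frac\mu2\|x_1\|^2,\qquad f_j(x_j)=\frac\mu2\|x_j\|^2\quad(j\ge2).$$

Let $\mathbb K_1=K$. For $j\ge2$, let $\mathbb K_j$ be the intersection of the range of $\Pi$ with a ball centered at the origin. Choose its radius, independently of $\mu$, so large that the projection in $T_j(x)$ coincides with $\Pi$ on the region

$$\mathcal B=\{x:\|x_i\|\le2r_+\text{ for all }i\}.$$

The functions and sets have the properties required in the theorem, and the origin is the unique solution of both problems.

Let $L'$ be $L$ without its first row and column, and put $A_\mu=\gamma L'+c\mu I$. By connectivity, $L'$ is positive definite. The inverse of $A_\mu$ is entrywise nonnegative. Define

$$\omega=\gamma A_\mu^{-1}(w_{j1})_{j\ge2}.$$

Since $L'\mathbf 1=(w_{j1})_{j\ge2}$, we have $\mathbf 1-\omega=c\mu A_\mu^{-1}\mathbf 1$. Hence $0\le\omega_j<1$ and $1-\omega_j=O(\mu)$.

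Start from

$$x_1^0=x^\circ,\qquad x_j^0=\omega_j\Pi x^\circ,\qquad\lambda^0=Lx^0/\epsilon,\qquad z^0=Lx^0 .$$

Then $e^0=0$. By Lemma 6.1, $x(t)$ is a $\delta$-path with $\delta=B\bar\ell/(1-\rho)$. Moreover, $x_1(t)\in\mathcal S$ for all $t$, because $p_1^k\in\mathcal S$ and the same function $q$ acts on every entry.

Put $\xi_j=x_j-\omega_j\Pi x_1$ for $j\ge2$. On $\mathcal B$,

$$(R_j(x))_{j\ge2}=\mathcal H\xi,\qquad\mathcal H=I\otimes(I-\Pi)+A_\mu\otimes\Pi,$$

and $\mathcal H$ is symmetric and positive definite. Since $\|\Pi\dot x_1\|_\infty\le1$,

$$\frac d{dt}\,\frac12\langle\xi,\mathcal H\xi\rangle\le-\big(1-\max_j\omega_j\big)\|\mathcal H\xi\|_1+2nm\delta .$$

As $\xi(0)=0$, this gives $\|\xi(t)\|\le C_\mu\delta$ while the path stays in $\mathcal B$. On $\mathcal B$ we also have

$$\|G_1(x)-\kappa(I-\Pi)x_1\|\le C(\mu+\|\xi\|),$$

with $C$ independent of $\mu$.

Choose first $\mu$ and then $\bar\ell$ so small that $C_\mu\delta<r_+$ and $\delta+C(\mu+C_\mu\delta)\le\delta_*$. While the path is in $\mathcal B$, the curve $x_1(t)$ then satisfies the hypothesis of Lemma 6.6. Consequently

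$$r_-\le\|x_1(t)\|\le r_+,\qquad\|x_j(t)\|<2r_+\quad(j\ge2).$$

So the path never reaches the boundary of $\mathcal B$, and $\|x^k\|\ge r_-$ for all $k$.

This proves the theorem for one value of $\bar\ell$. The costs are homogeneous quadratics, so dilating the sets, the starting point, and the ranges by a common factor dilates the iterates. The theorem follows for every $\bar\ell$. □
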